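# The Exact Disturbance Margin of Dimension-Decomposed Mass Adaptation in Quadrotor SE(3) Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced Adaptive-Neuro Mapping (SANM) gives each axis of a quadrotor its own mass or inertia estimate and its own shallow network. It has been claimed to reach an arbitrarily small error ball under bounded time-varying disturbances. We determine how far such a guarantee can extend. We slice the mass along any orthogonal decomposition of space and let $G$ be the length of the smallest projection of gravity onto a slice. For the ideal translational dynamics with bounded network weights, the worst-case error under disturbances of size $D>0$ is finite if and only if $D<G$, whatever the gains and the number of neurons. This error has exact order $(G-D)^{-4/5}$ as $D\uparrow G$, and exact order $T^{2/5}$ over a horizon $T$ when $D>G$. The best margin with $k$ slices is therefore $g/\sqrt{k}$. SANM itself has $G=0$. On its full $\mathbf{SE}(3)$ closed loop, we obtain unbounded position error from an arbitrarily small reference and disturbance. Rotating its translational axes raises $G$ to the optimal value $g/\sqrt3$.

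## I. Introduction

An adaptive flight controller must keep its estimates from drifting under disturbances that it does not model. Existing guarantees come mainly from two sources: modified update laws and excitation.

Modifications such as projection [4] and deadzones [5] restrict how the estimates move. Without them, bounded disturbances can cause divergence [6] or bursts [7]. Tsakalis [8] obtained performance lower bounds by first steering the estimates and then provoking a burst. Our examples follow that two-phase pattern.

Excitation provides a restoring effect instead. Narendra and Annaswamy [9] showed that adaptive systems stay bounded when the excitation is large relative to the disturbance, and may diverge otherwise. Theirs is the closest earlier principle to ours; see also the survey [10]. For aerial vehicles, it is known that the hover thrust carries information about a single mass parameter [11, Remark 5].

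Gao [1] proposed SANM, which splits identification into one-dimensional "slices" within geometric control [3]. The single mass becomes three estimates, each bounded above by its update law. The paper claims Near-Exponential Stability (NES) without persistent excitation, and asks whether adding neurons suffices to shrink the residual ball. A companion paper [2] treats attitude control with projected weights.

In this paper, we show that slicing the mass also divides the excitation supplied by gravity, and we compute the cost. Our contributions are as follows.

***(1)*** We determine the worst-case error of every orthogonal slicing, for the ideal translational dynamics with projected weights.

- ***Exact Margin.*** The margin is the smallest gravity component $G$. It does not depend on the gains, the networks, or the positive bound on the reference.
- ***Sharp Exponents.*** The error has order $(G-D)^{-4/5}$ just below the margin and $T^{2/5}$ above it. More neurons change neither exponent.
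- ***Cost of a Clamp.*** Above the margin, imposing a small lower bound $m_{\min}$ on the estimates leaves an error of exact order $m_{\min}^{-4/5}$.

***(2)*** In the same setting, we show that the optimal margin with $k$ slices is $g/\sqrt k$. Below the margin, tuning achieves any ball radius. Above it, no finite radius is achievable.

***(3)*** We give counterexamples to the stability claims of [1] on the full $\mathbf{SE}(3)$ closed loop. They cover every tuning, with or without weight projection, and keep all rotor thrusts near their hover values.

Drift and the protective role of excitation are classical. To our knowledge, the exact margin for this family, its dependence on the decomposition, and the matching exponents are new.

Section II formulates the problem, Section III states the results, and Section IV concludes. All proofs are in the Appendix.

## II. Problem Formulation

### A. Quadrotor Dynamics with Disturbances

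Let $\vec e_1,\vec e_2,\vec e_3$ be the North-East-Down frame. With mass $m$ and diagonal inertia $J$, the *real dynamics* are

$$
\ddot x=-\frac fmR\vec e_3+g\vec e_3+\phi_x,\qquad 
\dot R=R[\Omega]_\times,\qquad 
\dot\Omega=J^{-1}(M-\Omega\times J\Omega)+\phi_R. \tag{1}
$$

As in [1], the *ideal dynamics* apply the commanded force $F_d$ directly:

$$
\ddot x=F_d/m+g\vec e_3+\phi_x. \tag{2}
$$

Given a heading $\vec b_{1d}$, the commanded attitude is $R_c=[\vec b_{2c}\times\vec b_{3c},\vec b_{2c},\vec b_{3c}]$. Here $\vec b_{3c}=-F_d/|F_d|$, and $\vec b_{2c}$ is the normalization of $\vec b_{3c}\times\vec b_{1d}$. We set $\Omega_c=(R_c^\top\dot R_c)^\vee$ and

$$
e_x=x-x_d,\qquad e_R=\tfrac12(R_c^\top R-R^\top R_c)^\vee,\qquad e_\Omega=\Omega-R^\top R_c\Omega_c .
$$

Rotor allocation is exact, so $f=-F_d\cdot R\vec e_3$ and $M$ equals the commanded moment $M_d$.

### B. Worst-Case Tracking Problem

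Fix $A>0$. A reference $x_d\in C^2$ is *admissible* if $|x_d|,|\dot x_d|,|\ddot x_d|\le A$. A force disturbance is admissible if it is measurable and $|\phi_x|\le D$. Write $\mathbf E=(e_x,\dot e_x)$.

The *nominal start* has zero tracking errors, exact mass and inertia estimates, and zero network weights.

***Definition 1 (Worst-Case Peak).*** $\mathcal P(T,D)$ is the supremum of $\max_{t\le T}|\mathbf E(t)|$ over all admissible inputs and all closed-loop solutions of (2) on $[0,T]$ from the nominal start. We set $\mathcal P(\infty,D)=\sup_T\mathcal P(T,D)$.

For the translational error, NES with radius $\epsilon$ in the sense of [1] means that, for some $\alpha,\beta,\mathfrak d>0$,

$$
|\mathbf E(t)|\le\alpha|\mathbf E(0)|e^{-\beta t}+\epsilon\qquad\text{whenever }|\mathbf E(0)|\le\mathfrak d. \tag{3}
$$

## III. Disturbance Margin of Sliced Adaptive-Neuro Mapping

### A. Wrench Controller with General Slices

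A *slicing* consists of an orthonormal frame $u_1,u_2,u_3$ and a partition of $\{1,2,3\}$ into $k$ nonempty sets, called slices. Each slice $S$ has one mass estimate $\bar m_S$. Define

$$
g_j=g\,u_j\cdot\vec e_3,\qquad G_S=\Big(\sum_{j\in S}g_j^2\Big)^{1/2},\qquad G=\min_SG_S .
$$

SANM [1] has $u_j=\vec e_j$ and $k=3$, so $G=0$. A single shared estimate has $k=1$ and $G=g$.

*1) Force command.* Put $e_j=u_j\cdot e_x$, $E_j=(e_j,\dot e_j)^\top$ and $r_j=u_j\cdot\ddot x_d$. With positive gains $K_j=(k_{pj},k_{dj})^\top$, the command is

$$
F_d=\sum_S\bar m_S\sum_{j\in S}v_ju_j,\qquad v_j=-K_j^\top E_j+r_j-g_j-\bar\phi_j . \tag{4}
$$

Let $P_j\succ0$ solve $\Lambda_j^\top P_j+P_j\Lambda_j=-Q_j$, where $Q_j\succ0$ and $\Lambda_j=\begin{bmatrix}0&1\\-k_{pj}&-k_{dj}\end{bmatrix}$. Set $s_j=E_j^\top P_j(0,1)^\top$.

*2) Adaptive laws.* The estimates take values in $(0,m_{\max}]$, where $m_{\max}>m$, and obey

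$$
\dot{\bar m}_S=-\frac{\bar m_S^3}{\eta}\sum_{j\in S}s_jv_j,\qquad \eta>0. \tag{5}
$$

At $m_{\max}$, an update that would increase the estimate is replaced by zero. This is the sliding motion of the switching rule in [1, Eq. (15)]. Our counterexamples never reach this cap. As in [1], no lower clamp is imposed unless stated.

*3) Shallow networks.* Each $h_j$ is a finite vector of Gaussian neurons with arbitrary centers and widths. The network output and update are

$$
\bar\phi_j=W_j^\top h_j(E_j),\qquad \dot W_j=\Pi\big(W_j,\gamma_js_jh_j(E_j)\big),\qquad\gamma_j>0. \tag{6}
$$

The weights in [1] are declared to lie in a ball, but the printed law has no projection. We cover both readings.

- *Unprojected:* $\Pi(W,y)=y$.
- *Projected:* $\Pi$ is locally Lipschitz and keeps the weights in a ball $|W|\le r_w$. It satisfies $|\Pi(W,y)|\le|y|$ there, and $\Pi(W,y)=y$ for $|W|\le r_0$, where $0<r_0<r_w$. The standard projection [4] has these properties.

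*4) Moment command.* The rotational controller is that of [1]. It sets $M_d^{[j]}=\bar J_jv_R^{[j]}$, where $[j]$ denotes the $j$th component and

$$
v_R=-k_Re_R-k_\Omega e_\Omega-\Omega\times R^\top R_c\Omega_c+R^\top R_c\dot\Omega_c-\bar\phi_R+J^{-1}(\Omega\times J\Omega).
$$

The last term is present in *Scenario 1* ($J$ known) and omitted in *Scenario 2* ($J$ unknown). Each $\bar J_j$ and each rotational network follows (5) and (6), with $E_j$, $s_j$, $v_j$ replaced by $(e_R^{[j]},e_\Omega^{[j]})^\top$, $e_\Omega^{[j]}+c_Re_R^{[j]}$, $v_R^{[j]}$. All gains are positive, and the caps exceed the true inertias.

A *tuning* is any choice of these gains, rates, caps and networks.

***Notation 1.*** Positive constants $c,C$ may depend on the plant, slicing, tuning and $A$, and may change between lines. They may depend on $D$ only when $D>G$. We write $X\asymp Y$ for $cY\le X\le CY$.

### B. Propositions

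***Proposition 1 (Exact Margin and Sharp Rates).*** Consider the ideal dynamics with projected weights, any slicing and any tuning.

(a) If $D<G$, then under admissible inputs every solution, from any initial state, is bounded and satisfies $\limsup_{t\to\infty}|\mathbf E(t)|\le C(G-D)^{-4/5}$. Moreover,
$$\mathcal P(\infty,D)\asymp(G-D)^{-4/5}\qquad(D\uparrow G).$$

(b) If $D>G$, then
$$\mathcal P(T,D)\asymp T^{2/5}\qquad(T\to\infty).$$
A single sinusoidal reference and a single disturbance give $\max_{t\le T}|e_x(t)|\ge cT^{2/5}$ for all large $T$.

(c) If $D>G$ and the estimates are also clamped from below at $m_{\min}\in(0,m)$, then
$$\mathcal P(\infty,D)\asymp(m/m_{\min})^{4/5}\qquad(m_{\min}\downarrow0).$$

Without the lower clamp and for $D>0$, the peak $\mathcal P(\infty,D)$ is finite if and only if $D<G$.

The next result identifies the best slicings and the range in which NES can be achieved.

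***Proposition 2 (Price of Dimension Decomposition).*** The largest $G$ over slicings with $k$ slices is $g/\sqrt k$. For $k=3$, it is attained when each axis makes the angle $\arccos(1/\sqrt3)\approx54.7^\circ$ with the vertical.

For the ideal dynamics with projected weights, the following also hold.

(a) Let $D<G$, and fix the initial mass estimates and $\epsilon,\mathfrak d>0$. Some tuning satisfies (3) for all admissible inputs. The constants $\alpha,\beta$ may depend on these data, including $\epsilon$.

(b) If $D>G$, no tuning satisfies (3) from the nominal start for all admissible inputs, with any finite $\epsilon$.

We now turn to the real dynamics, beginning with the controller of [1].

***Proposition 3 (Unbounded Errors of SANM on $\mathbf{SE}(3)$).*** Take $u_j=\vec e_j$, $k=3$, either scenario and any tuning, with projected or unprojected weights. For every $\delta_0>0$, the real closed loop has the following solutions from the nominal start.

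(a) A sinusoidal position reference of amplitude at most $\delta_0$ and a disturbance $|\phi_x|\le\delta_0$, with $\phi_R=0$, give $\sup_t|e_x|=\infty$. Throughout, $e_R=e_\Omega=0$ and the tilt is at most $\delta_0$.

(b) A sinusoidal yaw reference of amplitude at most $\delta_0$ and a disturbance $|\phi_R|\le\delta_0$, with $\phi_x=0$, give $\sup_t|e_\Omega|=\infty$.

Both solutions satisfy $|f-mg|\le\delta_0$ and $|M|\le\delta_0$. With projected weights, their peaks on $[0,T]$ are at least $cT^{2/5}$ and $cT^{1/3}$ for large $T$, respectively, where $c$ depends on $\delta_0$.

***Remark 1.*** Proposition 3 contradicts Propositions 0–2 of [1] as claims about bounded time-varying disturbances. Lemma 1 there takes the estimation errors to be bounded. These errors contain $1/\bar m_j$ and $1/\bar J_j$, which an upper cap does not bound.

The design in [1] postulates that disturbances are functions of the tracking error, whereas ours are prescribed functions of time. Its stability proof, however, uses that postulate only through a bound on the network approximation error. In our examples, the zero network already approximates the disturbance within $\delta_0$.

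***Proposition 4 (General Slicings on $\mathbf{SE}(3)$).*** Consider the real dynamics with projected weights.

(a) If $k\ge2$, the lower bounds of Proposition 1 hold in Scenario 1, with no rotor limits imposed, along solutions with $e_R=e_\Omega=0$.

(b) If $D<G$, then for each compact set of initial states there is $\iota>0$ with the following property. Every solution from that set with admissible inputs and $|fR\vec e_3+F_d|\le\iota|F_d|$ for all $t$ has bounded $\mathbf E$, and $\limsup|\mathbf E|\le C(G-D)^{-4/5}$.

Part (b) assumes an accurate attitude loop. Rotating the translational axes does not repair the rotational adaptive law.

***Proofs of Propositions:*** See the Appendix.

## IV. Conclusion

For the ideal translational loop with bounded weights, the disturbance margin of sliced mass adaptation equals the gravity component of its least excited slice. One shared estimate has margin $g$, three optimally oriented estimates have margin $g/\sqrt3$, and the North-East-Down choice has margin zero. This answers the question in [1] about adding neurons: no network size gives SANM a finite worst-case ball.

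The lower bounds use disturbances tailored to the controller, and only orthogonal slicings were considered. Two questions remain. *(1) How fast does the peak grow at $D=G>0$? (2) What growth occurs under random disturbances?*

## Appendix

Solutions are absolutely continuous, and differential relations hold almost everywhere.

### A. Error Dynamics

Fix a slice $S$. In Parts A and B, the symbols $e,E,r,v,s,\mathbf g,\phi$ collect the components with $j\in S$, where $\phi_j=u_j\cdot\phi_x$. Define

$$
\mu=\bar m_S/m\le\mu_{\max}:=m_{\max}/m,\qquad q=\mu^{-2},\qquad\kappa=2m^2/\eta .
$$

Equations (2), (4) and (5) become

$$
\ddot e+r=\mu v+\mathbf g+\phi,\qquad \dot q=\kappa\,s\cdot v, \tag{7}
$$

except that $\dot q=0$ when a clamp is active. The first equation is equivalent to

$$
\ddot e_j=-K_j^\top E_j+(\mu-1)v_j+\phi_j-\bar\phi_j. \tag{8}
$$

### B. Lyapunov Candidate

This part assumes projected weights and uses the networks only through a uniform bound on $|\bar\phi_j|$. We take the translational candidate of [1] without its weight term:

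$$
V=\tfrac12\sum_{j\in S}E_j^\top P_jE_j+(\sqrt q-1)^2/\kappa .
$$

Then $c|E|^2\le V\le C(1+|E|^2+q)$ and $|v|\le C(1+|E|)$. Since $\mu\sqrt q=1$ and $\mu\le\mu_{\max}$, there is a constant $c_1$ with

$$
\mu|v|\sqrt V\le c_1(1+|E|^2). \tag{9}
$$

***Lemma 1.*** There are $\lambda,c_0>0$, independent of any lower clamp, such that $\dot V\le-\lambda|E|^2+c_0$.

***Proof.*** By (8), the quadratic part of $V$ has derivative

$$
-\tfrac12\sum_{j\in S}E_j^\top Q_jE_j+(\mu-1)\,s\cdot v+s\cdot(\phi-\bar\phi).
$$

When no clamp is active, the other part of $V$ has derivative $(1-\mu)s\cdot v$, which cancels the middle term. At an active cap, $\mu>1$ and $s\cdot v\le0$. At an active lower clamp, $\mu<1$ and $s\cdot v\ge0$. In both cases the middle term is nonpositive. Young's inequality bounds the last term. ∎

In particular, $V(t)\le V(0)+c_0t$, so no solution escapes in finite time. The next lemma uses gravity. A small mass estimate makes the vehicle fall, and the resulting error decreases $V$.

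***Lemma 2.*** Suppose $\sigma=G-D>0$, $|\ddot x_d|\le A$ and $|\dot x_d|\le A_1$. There is $\tau>0$, independent of the solution, such that

$$
V(t)\le\max\{V(0)-\lfloor t/\tau\rfloor,0\}+C(\sigma^{-2}+A_1\sigma^{-1}),
$$

where $C$ is independent of $\sigma$ and $A_1$.

***Proof.*** Set $c_2=(c_0+1)/\lambda$ and $\tau=1+8(\sqrt{c_2}+A_1)/\sigma$. Consider a window $[t,t+\tau]$ with $V(t+\tau)>V(t)-1$. Lemma 1 gives $\int|E|^2\le c_2\tau$ over this window. Let $V_-$ be the minimum of $V$ on it, and suppose first that $V_->0$.

Let $n=\mathbf g/G_S$, so that $n\cdot(\mathbf g+\phi)\ge\sigma$. Let $\chi$ be the symmetric tent function of height one that vanishes at the ends of the window. Multiply (7) by $\chi n$, integrate by parts, and apply Cauchy–Schwarz and (9):

$$
\frac{\sigma\tau}2\le\int\chi\,n\cdot(\ddot e+r)+\int\mu|v|
\le2(\sqrt{c_2}+A_1)+\frac{c_1(1+c_2)\tau}{\sqrt{V_-}} .
$$

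The first term on the right is at most $\sigma\tau/4$. Hence $V_-\le16c_1^2(1+c_2)^2\sigma^{-2}$, which also holds if $V_-=0$.

Since $\dot V\le c_0$, every window therefore satisfies

$$
V(t+\tau)\le\max\{V(t)-1,\ C\sigma^{-2}+c_0\tau\}.
$$

Iterate this inequality, use $\dot V\le c_0$ on the last incomplete window, and note that $\sigma\le g$. ∎

The bound $|E|\le C\sqrt V$ is not sharp. The following lemma gives the correct exponent.

***Lemma 3.*** Let $R_0=\max\{1,\sqrt{2c_0/\lambda}\}$. If $|E(t_0)|=R_0$ and $|E|\ge R_0$ on $[t_0,t]$, then
$$|E(t)|\le C(1+V(t_0))^{2/5}.$$

***Proof.*** On this interval $\dot V\le-\lambda|E|^2/2$. Thus $V$ decreases and $\int|E|^2\le2V(t_0)/\lambda$.

Let $t_1$ be the first time in $[t_0,t]$ with $\mu|E|\ge1$, or $t_1=t$ if there is none. Put $B=\max_{[t_0,t_1]}|E|\ge1$. By (7), $|\ddot e|\le C$ on $[t_0,t_1)$.

We claim that $|\dot e|\le C\sqrt B$ on $[t_0,t_1]$. Within time $\sqrt B$ of $t_0$, this follows by integrating $\ddot e$. At later times, it follows from Taylor's formula with a backward step of length $\sqrt B$, as in Landau's inequality. Hence $|\dot E|\le C\sqrt B$ there.

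If $B\ge2R_0$, the climb of $|E|$ from $B/2$ to $B$ takes time at least $c\sqrt B$. This gives $cB^{5/2}\le2V(t_0)/\lambda$. In all cases, $B\le C(1+V(t_0))^{2/5}$.

If $t_1=t$, we are done. Otherwise $q(t_1)\le B^2$, and so $c|E(t)|^2\le V(t)\le V(t_1)\le CB^2$. ∎

### C. Worst-Case Trajectories

*1) Reduction to one axis.* Choose a slice $S$ with $G_S=G$, and an index $j\in S$ that maximizes $|g_j|$. For $0<\rho\le1$, take $x_d=-\rho\sin t\;u_j$, so that $r=\rho\sin t$.

We prescribe a smooth scalar error $e(t)$ on axis $j$ and zero error on the other axes. The other networks then keep zero weights, and the other slices keep exact masses. Dropping the index $j$, we solve

$$
\dot W=\Pi(W,\gamma sh(E)),\qquad \dot q=\kappa s\,(r-g_j-K^\top E-\bar\phi),\qquad W(0)=0,\ q(0)=1. \tag{10}
$$

As long as $q>\mu_{\max}^{-2}$, substitution in (7) shows that this is a closed-loop solution for the disturbance

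$$
\phi_x=-(1-\mu)\sum_{i\in S}g_iu_i+wu_j,\qquad w=\ddot e+(1-\mu)r+\mu(K^\top E+\bar\phi). \tag{11}
$$

Here $E=(e,\dot e)^\top$ and $s=p_1E^{[1]}+p_2\dot e$. The first diagonal entry of the Lyapunov equation gives $p_1=Q_{11}/(2k_p)>0$. We call this the *translation case*.

The *yaw case* is (10) with $E=(\sin e,\dot e)^\top$, $g_j=0$, $K=(k_R,k_\Omega)^\top$ and $(p_1,p_2)=(c_R,1)$.

*2) Slow drift.* Fix a smooth nondecreasing function $\zeta$ equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. A *dither* on $[t',t'']$ is $e=a\chi(t)\sin t$, where $0<a\le1$ and $\chi$ is one of $1$, $\zeta(t-t')$ and $\zeta(t-t')\zeta(t''-t)$.

Let $\theta$ be the mean of $\kappa sr$ over one period when $\chi=1$. In both cases,

$$
\kappa p_1a\rho/\pi\le\theta\le\kappa p_1a\rho/2 .
$$

***Lemma 4.*** During a dither, put $\ell=t-t'$. If $|W|\le\bar w$ on $[t',t]$, then

$$
|q(t)-q(t')-\theta\ell|\le C(1+\bar w)(a+a^2\ell). \tag{12}
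$$

If the projection is inactive on $[t',t]$, then

$$
|W(t)-W(t')|\le C(a+a^2\ell). \tag{13}
$$

The constant $C$ is independent of $a,\rho,\bar w$ and the interval.

***Proof.*** The quantities $E$, $s$ and $\dot W$ are $O(a)$. Outside at most two unit intervals, $s$ is periodic with mean zero. Hence $I(t):=\int_{t'}^ts=O(a)$. Likewise, $\kappa\int sr=\theta\ell+O(a)$ and $\int sK^\top E=O(a^2\ell)$.

Integration by parts gives

$$
\int s\bar\phi=I(t)W(t)^\top h(0)-\int I\dot W^\top h(0)+\int sW^\top\big(h(E)-h(0)\big).
$$

Since $h$ is Lipschitz, this is $O((1+\bar w)(a+a^2\ell))$, which proves (12). Without projection,
$$W(t)-W(t')=\gamma I(t)h(0)+\gamma\int s\big(h(E)-h(0)\big),$$
which proves (13). ∎

Consider now projected weights and a dither starting at $t'=0$. For $a\le c\rho$, Lemma 4 gives

$$
1-Ca+\tfrac12\theta t\le q\le1+Ca+2\theta t,\qquad |W|\le C(a+a^2t). \tag{14}
$$

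The last bound persists after the projection first acts, because by then $a+a^2t\ge cr_0$, while $|W|\le r_w$ always. It follows that $\mu^2|W|^2\le r_w|W|/q\le Ca/\rho$. Therefore, uniformly in $t$,

$$
\mu|K^\top E+\bar\phi|\le C\sqrt{a/\rho}. \tag{15}
$$

*3) Repeated excursions.* Write $Z=\mu(r-K^\top E-\bar\phi)$.

***Lemma 5.*** Let $\rho=\delta\in(0,1]$. In both cases, with projected or unprojected weights, there is a smooth $e$ on $[0,\infty)$ with $e(0)=\dot e(0)=0$ and the following properties.

1. For all $t$, $0<\mu<\min\{2,\mu_{\max}\}$, $|w|\le4\delta$ and $|Z|\le3\delta$.
2. In the translation case $|e|$ is unbounded, and in the yaw case $|\dot e|$ is unbounded.
3. With projected weights, $q\le C(1+t)$. The peaks in property 2 on $[0,T]$ are then at least $cT^{2/5}$ and $cT^{1/3}$ for large $T$, where $c$ depends on $\delta$.
4. In the translation case, $\dot Z$ is Lipschitz and $|\dot Z|,|\ddot Z|\le3\delta$.

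***Proof.*** Fix a nonzero smooth function $Y$ supported in $(0,1)$ with $|Y''|\le1$. A *bump* of duration $\tau\ge1$ at time $t_*$ is $\delta\tau^2Y((t-t_*)/\tau)$. Its second derivative is at most $\delta$ in absolute value. For property 1, it suffices to establish the bound on $\mu$ together with

$$
|\ddot e|\le2\delta,\qquad\mu|K^\top E+\bar\phi|\le\delta. \tag{16}
$$

*Projected weights.* Put $p=2$ for translation and $p=1$ for yaw. Let $e$ be $a\zeta(t)\sin t$ plus bumps at the times $2^n$, $n\ge n_0$, with durations
$$\tau_n=(\varepsilon_02^n)^{1/(2p+1)}.$$
We choose $a$, $\varepsilon_0$ and $n_0$ in that order. For large $n_0$, the bumps are disjoint and $\tau_n\ge1$.

By (14) and (15), a small $a$ gives (16) and the bound on $\mu$ before the first bump, whatever $n_0$ is. We also take $a$ small enough that the error term linear in $\ell$ in (12) is at most $\theta\ell/2$.

During bump $n$ we have $|E|\le C\tau_n^p$, so $q$ changes by at most $C\tau_n^{2p+1}$. Apply (12) to each of the $O(\log t)$ gaps before time $t$. For $t\ge2^{n_0}$, this yields

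$$
|q(t)-\theta t|\le\tfrac12\theta t+C_1\sum_{n\ge n_0,\ 2^n\le t}\tau_n^{2p+1}+C(1+\log t),
$$

with constants independent of $\varepsilon_0$ and $n_0$. The sum is at most $2\varepsilon_0t$. Taking $\varepsilon_0=\theta/(16C_1)$ and $n_0$ large gives $\theta t/4\le q\le2\theta t$.

Consequently, for $t\ge2^{n_0}$,

$$
\mu|K^\top E+\bar\phi|=O\big(t^{-1/2+p/(2p+1)}\big),
$$

uniformly in $n_0$. The exponent is negative, so a larger $n_0$ gives (16) and the bound on $\mu$ for all time.

The peak of $|e|$ in translation, or of $|\dot e|$ in yaw, is at least $c\tau_n^p$ during bump $n$ for large $n$. Choosing $n$ with $2^{n+1}\le T<2^{n+2}$ proves properties 2 and 3.

*Unprojected weights.* Let $H=\sup|h|$. We build $e$ in stages. Each stage starts with $e$ and all its derivatives zero, with $q\ge1$, and with $\mu H|W|\le\delta/2$. These conditions hold at time zero.

Stage $n$ is a dither with both cutoffs and duration $a^{-3/2}$, followed by a bump of duration $n$. Keep the earlier stages fixed and let $a\to0$. By Lemma 4, during the dither $W$ changes by $O(\sqrt a)$ and $q$ falls by at most $O(\sqrt a)$. At the end of the dither, $q\to\infty$.

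During the bump, the changes in $W$ and $q$ are bounded independently of $a$. Thus $\mu\to0$ uniformly on the bump. A small $a$ therefore gives (16) and the bound on $\mu$ throughout the stage, and restores the starting conditions. The bumps grow without bound, which proves property 2.

*Property 4.* The Lipschitz property of $\Pi$ makes $\dot W$, $\dot q$ and $\dot Z$ locally Lipschitz. During a dither, the first two derivatives of $E$, $W$, $\bar\phi$ and $q$ are $O(a)$. Hence $\dot Z=\mu\dot r+O(a)$ and $\ddot Z=\mu\ddot r+O(a)$. In the unprojected case these constants depend on the stage, but $a$ is chosen afterwards.

During a projected bump, $|\dot E|+|\ddot E|\le C(1+|E|)$. Gaussian decay then bounds the first two derivatives of $W$ and $\bar\phi$. Also $\dot q,\ddot q=O(\tau_n^4)=O(q)$, so $\dot\mu,\ddot\mu=O(\mu)$. Thus $\dot Z,\ddot Z=O(\mu\tau_n^2)=O(t^{-1/10})$.

During a fixed unprojected bump, $\dot Z$ and $\ddot Z$ tend to zero as $a\to0$. Taking $a$ small and $n_0$ large in the constructions above gives property 4. ∎

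*4) An excursion below the margin.*

***Lemma 6.*** With projected weights, $G>0$ and small $\sigma>0$, we have $\mathcal P(\infty,G-\sigma)\ge c\sigma^{-4/5}$.

***Proof.*** Take $\rho=\sigma/2\le\min\{1,A\}$. Use a dither with both cutoffs on $[0,t_0]$, where $\theta t_0=G^2/(54\sigma^2)$.

For fixed $\sigma$, we have $a^2t_0\to0$ as $a\to0$. By (14) and (15), we can therefore choose $a$ so that on $[0,t_0]$,

$$
|W|\sup|h|\le\sigma/2,\qquad|w|\le\sigma,\qquad\mu\le1+\sigma/G,\qquad q\le2+\frac{G^2}{27\sigma^2},
$$

and $N:=q(t_0)\ge G^2/(108\sigma^2)$. For small $\sigma$, the cap is not reached and $\mu G\ge3\sigma$. Equation (11) then gives $|\phi_x|\le G-2\sigma$.

Continue with $\ddot e=\tfrac12g_j\zeta(t-t_0)$ for a duration $\tau\ge1$. Then $|E|\le C\tau^2$ and $|q-N|\le C_2\tau^5$. Choose $\tau=(N/(2C_2))^{1/5}$, so that $N/2\le q\le3N/2$. For small $\sigma$, this gives $3\sigma/G\le\mu\le1/4$.

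It remains to bound the disturbance in this phase. Write $\zeta$ for $\zeta(t-t_0)$. During the first unit of time, monotonicity of $\zeta$ gives $|E|+|W-W(t_0)|\le C\zeta$. Afterwards $\zeta=1$ and $\mu|K^\top E+\bar\phi|\le CN^{-1/10}$. Throughout the phase, therefore,

$$
\mu|K^\top E+\bar\phi|\le CN^{-1/10}\zeta+\sigma/2 .
$$

Since $|g_j|\ge G/\sqrt3$, for small $\sigma$ we can write $w=\xi g_j+w'$ with $0\le\xi\le3/4$ and $|w'|\le\sigma$. Adding $\xi g_j$ does not increase the magnitude of the component $-(1-\mu)g_j$ in (11). Hence $|\phi_x|\le(1-\mu)G+\sigma\le G-2\sigma$.

Finally, $|e(t_0+\tau)|\ge|g_j|(\tau-1)^2/4\ge c\sigma^{-4/5}$. ∎

### D. Proofs of the Propositions

***1) Proof of Proposition 1.*** The upper bounds are applied to each slice separately.

(a) Lemma 2 with $A_1=A$ shows that $V$ is bounded, and that eventually $V\le C\sigma^{-2}$. Every excursion of $|E|$ above $R_0$ ends, because $\dot V\le-c_0$ during it. Lemma 3, applied to the late excursions, gives the ultimate bound.

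From the nominal start, $V\le C\sigma^{-2}$ at all times. Lemma 3 then gives $\mathcal P(\infty,D)\le C\sigma^{-4/5}$. Lemma 6 is the matching lower bound.

(b) From the nominal start, $V(t)\le c_0t$, so Lemma 3 gives the upper bound. For the lower bound, use Lemma 5 with $\delta=\min\{1,A,(D-G)/4\}$. By (11), $|\phi_x|\le G+4\delta\le D$.

(c) Put $q_{\max}=(m/m_{\min})^2>1$. Since $V\le C(|E|^2+q_{\max})$, Lemma 1 gives $\dot V<0$ whenever $V$ exceeds a fixed multiple of $q_{\max}$. Thus $V\le Cq_{\max}$ from the nominal start, and Lemma 3 gives $|E|\le Cq_{\max}^{2/5}$.

The trajectory in (b) has $q\le C(1+t)$. For large $q_{\max}$, it avoids the clamp until time $cq_{\max}$, and by then its peak is at least $cq_{\max}^{2/5}$.

The remaining case of the final assertion is $D=G>0$. There, $\mathcal P(\infty,G)=\infty$ by Lemma 6 and monotonicity in $D$. ∎

***2) Proof of Proposition 2.*** Since $\sum_SG_S^2=g^2$, we have $G\le g/\sqrt k$. Any vector of length $g$ occurs as $(g_1,g_2,g_3)$ for some orthonormal frame, so equality is attainable. Part (b) follows from Proposition 1(b).

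For (a), start from any tuning. For $L\ge1$, replace $k_{pj},k_{dj},P_j,\eta$ by

$$
L^2k_{pj},\qquad Lk_{dj},\qquad U P_jU,\qquad\eta/L^2,\qquad\text{where }U=\operatorname{diag}(L,1).
$$

The Lyapunov equation then holds with $LUQ_jU$ in place of $Q_j$.

In the variables $\hat t=Lt$ and $\hat e=L^2e$, the closed loop is (7) with the original constants. The bounds on the disturbance, network output and reference acceleration are unchanged. The reference velocity bound becomes $A_1=LA$.

For the rest of this proof, constants may depend on $D$ and the initial mass estimates, but not on $L$. Lemma 2 gives $|\hat E|\le C|\hat E(0)|+C\sqrt L$ at all times. It also gives $|\hat E|\le C\sqrt L$ after a time that is uniform over $|\mathbf E(0)|\le\mathfrak d$.

Since $L|E|\le|\hat E|\le L^2|E|$, there is $T_L>0$ with

$$
|\mathbf E(t)|\le CL\,|\mathbf E(0)|\,e^{1-t/T_L}+CL^{-1/2}\qquad(t\ge0).
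$$

A large $L$ gives (3). ∎

***3) Proof of Proposition 3.*** We first lift the trajectories of Part C to the real dynamics, for any $k\ge2$.

Since $G_S$ is minimal, some $i\notin S$ has $g_i\ne0$. The component $u_i\cdot F_d=-mg_i$ is constant, so $F_d$ is never zero or parallel to $u_j$. With the heading $\vec b_{1d}=u_j$, the attitude $R_c$ is well defined and has a locally Lipschitz derivative.

Set $R=R_c$ and $\Omega=\Omega_c$, with exact inertia estimates and zero rotational weights. All rotational updates vanish. In Scenario 1, the commanded moment is $J\dot\Omega_c+\Omega_c\times J\Omega_c$. Also $-fR\vec e_3=F_d$. Thus (1) holds with $\phi_R=0$.

(a) Apply Lemma 5 on the axis $u_j=\vec e_1$, where $G=0$. Then $|\phi_x|\le4\delta$ and $F_d=m(Z\vec e_1-g\vec e_3)$. The attitude $R_c$ is a rotation about $\vec e_2$ through the angle $-\arctan(Z/g)$. The gyroscopic term vanishes, so the lift is valid in Scenario 2 as well. Properties 1 and 4 show that the tilt, $M$ and $f-mg$ are $O(\delta)$.

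(b) Keep $x=x_d=0$, and command the yaw angle $-\delta\sin t$. Let $R$ be the rotation about $\vec e_3$ through $-\delta\sin t+e(t)$. Then $e_R=\sin e\;\vec e_3$, $e_\Omega=\dot e\,\vec e_3$ and $f=mg$.

The gyroscopic term vanishes, and only the yaw estimates move. They obey the yaw case of (10), with $\mu=\bar J_3/J_{33}$ and $\kappa=2J_{33}^2/\eta_J$, where $\eta_J$ is the rotational counterpart of $\eta$. Equation (1) holds with $\phi_R=w\vec e_3$ and $M=J_{33}Z\vec e_3$.

In both parts, Lemma 5 with a small $\delta$ gives the result. ∎

***Remark 2.*** The initial domains printed in [1] exclude an attitude error of exactly zero. This exclusion does not restore a uniform error bound. In (a), take $R=R_c\exp(\varepsilon[\vec e_3]_\times)$, which leaves the translation unchanged. In (b), add $\varepsilon$ to $e$. On any fixed horizon, the rotational estimates and the required $\phi_R$ change by $O(\varepsilon)$. Every error level is therefore exceeded from inside those domains.

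***4) Proof of Proposition 4.*** Part (a) is the lift constructed above.

For (b), put $D'=(D+G)/2$. Lemma 2 with $D'$ gives a bound $|F_d|\le F_*$ for solutions of (2) from the compact set. This bound holds on any initial time interval on which the disturbance is at most $D'$.

A real solution solves (2) with the disturbance $\phi_x-(fR\vec e_3+F_d)/m$. Choose $\iota=m(D'-D)/(F_*+1)$. Until $|F_d|$ first reaches $F_*+1$, this disturbance is at most $D'$, and hence $|F_d|\le F_*$. By continuity, that level is never reached. Proposition 1(a) with $D'$ completes the proof. ∎
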